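\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\xd}{{x^\dagger}}
\newcommand{\Ad}{A_n^\dagger}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Projection methods for ill-posed problems\\ and the choice of the residual norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how global convergence of the projected least-squares method, that is, convergence for every exact solution with exact data, depends on the norm in which the residual is minimized. The norms of the Hilbert scale generated by the operator $A$ lead to the methods for the powers $|A|^s$, $s>0$. For every compact $A$ with infinite-dimensional range we determine all sets that occur as the set of convergent exponents of a nested discretization. If the ratios of the singular values accumulate somewhere in $(0,1)$, these are exactly the sets whose points, except possibly the largest, are interior points. Otherwise they are the empty set, the singletons, and the intervals with left endpoint $0$. In particular, each such $A$ has a discretization that is globally convergent for $A$ but for no other power of $|A|$, not even the less ill-posed ones. For arbitrary bounded operators we also prove a converse of Natterer's theorem: his sufficient condition holds if and only if the method converges globally for all equivalent inner products on the data space. This condition does not depend on $s$, and when it fails, so does global convergence for a generic rank-one change of the inner product.
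\end{abstract}

\section{Introduction}
Let $A:X\to Y$ be a nonzero bounded linear operator between real Hilbert spaces, where $X$ is separable and infinite-dimensional. We want to solve
\begin{equation}\label{main}
Ax=y,\qquad\text{where } y=A\xd,\quad \xd\in N(A)^\bot .
\end{equation}
Here $N(A)$, $R(A)$, and $A^\dagger$ are the nullspace, the range, and the pseudoinverse. We write $G=A^*A$, $|A|=G^{1/2}$, and $(a\otimes b)x=(x,b)a$. A \emph{discretization} is a sequence of finite-dimensional spaces with
\[ X_n\subset X_{n+1},\qquad \overline{\bigcup_n X_n}=X . \]
Let $P_n$ be the orthogonal projector onto $X_n$ and $A_n=AP_n$. The projected least-squares method approximates $\xd$ by
\[ x_n=T_n\xd,\qquad T_n:=\Ad A . \]
Following Kindermann \cite{Ki}, we call it \emph{globally convergent} if $x_n\to\xd$ for every $\xd\in N(A)^\bot$. Throughout, the data are exact and the space $Y$ is not discretized.

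The solution $\xd$ does not depend on how residuals are measured, but $x_n$ does. The conditions for global convergence that are collected and compared in \cite{Ki} all refer to one fixed norm on $Y$. We keep the equation and the discretization fixed and vary this norm, in two ways.
\begin{itemize}
\item {\bf Norms of the Hilbert scale.} For $s>0$, minimize
\[ \|(AA^*)^{(s-1)/2}(Ax-y)\|=\|\,|A|^s(x-\xd)\| \]
over $X_n$. This is the method for the operator $|A|^s$, with solution operator
\[ T_n(s):=(|A|^sP_n)^\dagger |A|^s . \]
The exponent $s=1$ gives $T_n$, and $s=2$ gives least squares for the normal equation. If $A=A^*\ge0$, then $s=1/2$ gives the Ritz--Galerkin method. What can the set
\[ S:=\{s>0:\ T_n(s)\xd\to\xd\ \text{ for all }\xd\in N(A)^\bot\} \]
look like?
\item {\bf Equivalent norms.} When does the method converge globally for every equivalent inner product on $Y$?
\end{itemize}

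One might expect $S$ to be an interval starting at $0$. Lowering $s$ makes the problem less ill-posed, and the formal limit $s=0$ is the orthogonal projection, which always converges. This is false for every compact operator with infinite-dimensional range. Theorem~\ref{thmain} lists, for each such operator, all sets $S$ that occur. For the integration operator, for instance, $S$ can be $\{1\}$, or $(0,\infty)\setminus\{1\}$, or the complement of a Cantor set.

Theorem~\ref{thnat} answers the second question for all bounded operators: this happens exactly when Natterer's classical sufficient condition holds. That condition also forces $S=(0,\infty)$, which explains why the phenomena above are absent from the discretizations that are analyzed by Natterer's approach.

Section~\ref{sec:two} reviews earlier work and contains three lemmas. In Section~\ref{sec:three} we state both theorems, derive the restrictions on $S$, and prove Theorem~\ref{thnat}. Section~\ref{sec:four} constructs discretizations with prescribed $S$, and Section~\ref{sec:five} concludes.

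\section{Known and preliminary results}\label{sec:two}
\subsection{Earlier work}
We use the following criterion without further mention; see Nashed \cite{Nas}, Du \cite{Du}, and \cite[Theorem~1]{Ki}.

\begin{theorem}\label{thubc}
For any bounded $A$ and any discretization, the projected least-squares method is globally convergent if and only if $\sup_n\|\Ad A\|<\infty$.
\end{theorem}

Thus $s\in S$ if and only if $\sup_n\|T_n(s)\|<\infty$. The criterion has been expressed through angles between subspaces by Du and Du \cite{DuDu} and by Kindermann \cite{Ki}. In applications it is often verified by the condition of Natterer \cite{Nat}:
\begin{equation}\label{nat}
\exists C\ \ \forall n\ \ \forall x\in X\ \ \exists u\in X_n:\qquad
\|x-u\|+\|\Ad\|\,\|A(x-u)\|\le C\|x\| .
\end{equation}
This is sufficient but not necessary. It is shown in \cite[Section~3.1.1]{Ki} that it becomes necessary if the product of norms is replaced by $\|\Ad A(x-u)\|$. Theorem~\ref{thnat} identifies the property that the unmodified condition characterizes. Sufficient conditions that couple $\|\Ad\|$ with the approximation of a fractional power of $|A|$ go back to Vainikko and H\"amarik \cite{VaHa}. They are a precursor of the independence of $s$ in that theorem.

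The standard example of divergence is due to Seidman \cite{Se}. We quote it in the form given in \cite[Example~4.1]{DuDu}.

\begin{example}[Seidman]\label{exse}
Let $X=Y=\ell^2$, $X_n=\spa\{e_1,\dots,e_n\}$, and $A=\diag(\alpha)+\beta\otimes e_1$. Here $\alpha_j=j^{-1}$ for odd $j$, $\alpha_j=j^{-3}$ for even $j$, $\beta_1=0$, and $\beta_j=j^{-1}$ for $j>1$. Then the method is not globally convergent.
\end{example}

Spies and Temperini \cite{SpTe} showed that divergence can be arbitrarily fast. The issue has returned in data-driven regularization, where the spaces $X_n$ are spanned by training data and cannot be designed \cite{AKS,HaSc}. To our knowledge, neither the possible sets $S$ nor a converse of Natterer's theorem have been determined before.

Some of our tools come from other areas. Proposition~\ref{propopen} is in the spirit of Shneiberg's theorem on the stability of invertibility in interpolation scales \cite{Sh}. Section~\ref{sec:four} uses widely separated weights, as in layered least squares \cite{VaYe}, and the classical instability of finite sections of a bidiagonal Toeplitz matrix whose symbol has a zero on the unit circle \cite{BoSi}. All the facts of this kind that we need are proved below.

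\subsection{Preliminary lemmas}
Put
\[ Z_n:=N(A_n)^\bot=X_n\cap(X_n\cap N(A))^\bot . \]
We ignore the finitely many $n$ with $Z_n=\{0\}$. The space $Z_n$ is the same for all powers of $|A|$ and for all equivalent norms on $Y$, and $\|\Ad\|=\max\{\|v\|/\|Av\|:0\ne v\in Z_n\}$. By the normal equations, $T_n(s)x$ is the unique $u\in Z_n$ with $x-u\perp G^sX_n$. So $T_n(s)$ is the oblique projection onto $Z_n$ along $(G^sX_n)^\bot$; cf.\ \cite{Ki}. Let $\Pi_n(s)$ be the orthogonal projector onto $G^sX_n$ and
\[ \gamma_n(s):=\min\{\|\Pi_n(s)u\|:\ u\in Z_n,\ \|u\|=1\}. \]

\begin{lemma}\label{lemangle}
We have $\gamma_n(s)=\|T_n(s)\|^{-1}>0$, so $s\in S$ if and only if $\liminf_n\gamma_n(s)>0$. Moreover,
\[ |\gamma_n(s)-\gamma_n(s')|\le\|(I-\Pi_n(s'))\Pi_n(s)\| . \]
\end{lemma}
\begin{proof}
The operators $T=T_n(s)$ and $\Pi=\Pi_n(s)$ satisfy $T\Pi=T$ and $\Pi T=\Pi$. Hence $\Pi|_{Z_n}$ and $T|_{R(\Pi)}$ are inverse to each other, and the latter has norm $\|T\|$. This gives the first claim. Clearly $|\gamma_n(s)-\gamma_n(s')|\le\|\Pi_n(s)-\Pi_n(s')\|$. Both projectors have rank $\dim Z_n$, so this norm equals $\|(I-\Pi_n(s'))\Pi_n(s)\|$, the sine of the largest principal angle between their ranges.
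\end{proof}

In the next lemma we complexify the spaces. For $\operatorname{Re}z\ge0$, the power $G^z$ is defined by the spectral theorem on $N(A)^\bot$ and as $0$ on $N(A)$. Let $J_n:Z_n\to X$ be the inclusion. Then $H_n:=J_n^*GJ_n$ is positive definite on $Z_n$, and we put
\[ E_n(z):=G^zJ_nH_n^{-z} . \]

\begin{lemma}\label{leminterp}
Suppose that $K:=\sup_n\|T_n\|<\infty$. Then $\|E_n(z)\|\le K$ for $0\le\operatorname{Re}z\le1$. For $s,s'\in(0,1)$ we have $R(E_n(s))=G^sX_n$ and
\begin{equation}\label{gammadiff}
|\gamma_n(s)-\gamma_n(s')|\le K\,\|(I-\Pi_n(s'))E_n(s)\| .
\end{equation}
\end{lemma}
\begin{proof}
Since $Z_n$ is finite-dimensional, $E_n$ is bounded and continuous on the closed strip and analytic inside. From $T_n=J_nH_n^{-1}J_n^*G=J_nE_n(1)^*$ we get $\|E_n(1)\|\le K$, and $\|E_n(0)\|\le1\le K$. Since $E_n(z+it)=G^{it}E_n(z)H_n^{-it}$, the three lines theorem gives the bound on the strip. The formula for the range is obvious. Next,
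\[ E_n(1-s)^*E_n(s)=H_n^{s-1}J_n^*GJ_nH_n^{-s}=I . \]
So every unit vector of $G^sX_n$ has the form $E_n(s)v$ with $\|v\|\le K$, and Lemma~\ref{lemangle} yields \eqref{gammadiff}.
\end{proof}

\begin{lemma}\label{lemnat}
Condition \eqref{nat} holds if and only if
\begin{equation}\label{nat2}
\sup_n\|T_n\|<\infty\qquad\text{and}\qquad\sup_n\|\Ad\|\,\|A(I-T_n)\|<\infty .
\end{equation}
\end{lemma}
\begin{proof}
If \eqref{nat2} holds, take $u=T_nx$. Conversely, let $u$ be as in \eqref{nat}. Then $\|A(x-T_nx)\|\le\|A(x-u)\|$, which gives the second bound. Moreover, $T_nx=T_nu+\Ad A(x-u)$, where $T_nu$ is the orthogonal projection of $u$ onto $Z_n$. Hence $\|T_nx\|\le(1+C)\|x\|$.
\end{proof}

\section{Convergence results}\label{sec:three}
\subsection{The set of convergent exponents}
We call a set $M\subset(0,\infty)$ \emph{admissible} if it is open, or if it has a largest element $s^*$ and $M\setminus\{s^*\}$ is open. We call it \emph{elementary} if it is one of
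\[ \emptyset,\qquad\{s^*\},\qquad(0,s^*),\qquad(0,s^*],\qquad(0,\infty)\qquad(0<s^*<\infty). \]

Let $A$ be compact with singular values $\sigma_1\ge\sigma_2\ge\dots>0$. We call $A$ \emph{lacunary} if every compact subinterval of $(0,1)$ contains $\sigma_j/\sigma_k$ for only finitely many pairs $(j,k)$. An example is the one-dimensional backward heat equation with $\sigma_k=e^{-k^2}$. If $c:=\inf_k\sigma_{k+1}/\sigma_k>0$, then $A$ is not lacunary, because for every $k$ some ratio $\sigma_j/\sigma_k$ lies in $[c/2,1/2]$. This covers $\sigma_k\asymp k^{-p}$ and $\sigma_k\asymp e^{-pk}$ for all $p>0$.

\begin{theorem}\label{thmain}
Let $A$ be compact with infinite-dimensional range, and let $M\subset(0,\infty)$.
\begin{itemize}
\item[(a)] If $A$ is not lacunary, then there is a discretization with $S=M$ if and only if $M$ is admissible.
\item[(b)] If $A$ is lacunary, then there is a discretization with $S=M$ if and only if $M$ is elementary.
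\end{itemize}
In both cases the discretization can be chosen with $\dim X_n=n$.
\end{theorem}

The choices $M=\{1\}$ and $M=\{1/2\}$ give the following consequence.

\begin{corollary}
Every compact $A$ with infinite-dimensional range has a discretization that is globally convergent for $A$ and for no $|A|^s$ with $s>0$, $s\ne1$. If in addition $A=A^*\ge0$, then global convergence of the least-squares method and of the Ritz--Galerkin method on the same spaces are independent: each can hold without the other.
\end{corollary}

We prove the ``only if'' parts of Theorem~\ref{thmain} here and the ``if'' parts in Section~\ref{sec:four}. Replacing $A$ by $|A|^{s_0}$ replaces $S$ by $s_0^{-1}S$ and does not affect lacunarity. Hence a given $s_0\in S$ may be normalized to $1$.

\begin{proposition}\label{propopen}
For every bounded $A$ and every discretization, $S$ is admissible.
\end{proposition}
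\begin{proof}
It suffices to show that $S\cap(0,s_0)$ is open for every $s_0\in S$, and we may take $s_0=1$. By Lemma~\ref{leminterp} and Cauchy's estimate, $\|E_n'(s)\|\le K/\eta$ on $[\eta,1-\eta]$ for $0<\eta<1/2$. Since $(I-\Pi_n(s'))E_n(s')=0$, inequality \eqref{gammadiff} gives
\[ |\gamma_n(s)-\gamma_n(s')|\le K\|E_n(s)-E_n(s')\|\le\frac{K^2}{\eta}|s-s'|,\qquad s,s'\in[\eta,1-\eta]. \]
So $\liminf_n\gamma_n$ is continuous on $(0,1)$, and the set where it is positive is open.
\end{proof}

\begin{proposition}\label{proplac}
Let $A$ be compact with infinite-dimensional range and lacunary. Then $S$ is elementary for every discretization.
\end{proposition}
\begin{proof}
We show that for $s_0\in S$ the set $S\cap(0,s_0)$ is either empty or all of $(0,s_0)$. Then a set $S$ with more than one point is an interval with left endpoint $0$, and the claim follows.

Let $s_0=1$. Fix $s\in(0,1)$, $\eta=\min\{s,1-s\}$, and $s'=s+\kappa$ with $|\kappa|\le\eta/12$. We prove that
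\begin{equation}\label{goal}
\|(I-\Pi_n(s'))E_n(s)\|\to0\qquad\text{as }n\to\infty .
\end{equation}
By \eqref{gammadiff}, $\liminf_n\gamma_n$ is then locally constant on $(0,1)$, hence constant, as required. We drop the index $n$ from $E_n$, $H_n$, and $J_n$.

\emph{Step 1: off-diagonal decay.} For $i,j\in\Z$, let $F_i$ be the spectral projector of $G$ for $[e^i,e^{i+1})$, and let $F_j'$ be that of $H$ for $[e^j,e^{j+1})$. Put $E_{ij}=F_iE(s)F_j'$. For $z=s\pm\eta\in[0,1]$ we have
\[ E_{ij}=G^{s-z}F_iE(z)F_j'H^{z-s}, \]
where the power of $G$ is taken on $R(F_i)$. Choosing the better sign and using Lemma~\ref{leminterp}, we obtain
\begin{equation}\label{decay}
\|E_{ij}\|\le Ke^{\eta}e^{-\eta|i-j|} .
\end{equation}

\emph{Step 2: a comparison operator.} For each eigenvalue $\nu$ of $H$, choose a positive eigenvalue $\tilde\nu$ of $G$ that minimizes $|\log\tilde\nu-\log\nu|$. Let $\tilde H$ arise from $H$ by replacing each $\nu$ with $\tilde\nu$, and put
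\[ D:=G^{s'}JH^{-s}\tilde H^{-\kappa}-E(s) . \]
The first term maps into $G^{s'}X_n$. Hence the norm in \eqref{goal} equals $\|(I-\Pi_n(s'))D\|$.

Let $\omega_{ij}$ be the maximum of $|\log\lambda-\log\tilde\nu|$ over the eigenvalues $\lambda\in[e^i,e^{i+1})$ of $G$ and $\nu\in[e^j,e^{j+1})$ of $H$, with $\omega_{ij}=0$ if there are no such pairs. The choice of $\tilde\nu$ gives $|\log\lambda-\log\tilde\nu|\le2|\log\lambda-\log\nu|$, so
\begin{equation}\label{omega}
\omega_{ij}\le2(|i-j|+1) .
\end{equation}
Both $\lambda$ and $\tilde\nu$ are eigenvalues of $G$. By lacunarity, for all $\delta>0$ and $m\in\Z$, only finitely many pairs of these have a logarithmic distance in $[\delta,2(|m|+1)]$. Therefore, for each fixed $m$,
\begin{equation}\label{omegazero}
\omega_{i,i-m}\to0\qquad\text{as }i\to-\infty,\text{ uniformly in }n .
\end{equation}
If $F_i$ and $F_j'$ are nonzero, fix an eigenvalue $\lambda_0\in[e^i,e^{i+1})$ of $G$. Then
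\[ F_iDF_j'=(G/\lambda_0)^{\kappa}E_{ij}(\tilde H/\lambda_0)^{-\kappa}-E_{ij}, \]
and the eigenvalues involved satisfy $|\log(\lambda/\lambda_0)|\le2\omega_{ij}$ and $|\log(\tilde\nu/\lambda_0)|\le\omega_{ij}$. With $3|\kappa|\le\eta/4$ and \eqref{decay} we get, for all $i$ and $j$,
\begin{equation}\label{blockD}
\|F_iDF_j'\|\le\bigl(e^{3|\kappa|\omega_{ij}}-1\bigr)\|E_{ij}\|
\le Ke^\eta\bigl(e^{\eta\omega_{ij}/4}-1\bigr)e^{-\eta|i-j|} .
\end{equation}
By \eqref{omega}, the right-hand side is at most $Ke^{3\eta/2}e^{-\eta|i-j|/2}$.

\emph{Step 3: summation.} Put $F_{\le l}=\sum_{i\le l}F_i$ and $F_{>l}=\sum_{i>l}F_i$. Since $R(D)\subset N(A)^\bot$, we have $D=F_{\le l}D+F_{>l}D$. The blocks on one diagonal $i-j=m$ have mutually orthogonal domains and ranges, so
\[ \|F_{\le l}D\|\le\sum_{m\in\Z}\ \sup_{i\le l}\|F_iDF_{i-m}'\| . \]
By \eqref{omegazero}, \eqref{blockD}, and dominated convergence, this tends to $0$ as $l\to-\infty$, uniformly in $n$. The same estimate with all $i$ shows that $\|D\|$ is bounded in $n$.

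For fixed $l$, the range of $F_{>l}$ is spanned by finitely many eigenvectors $p$ of $G$ with eigenvalues $\lambda>0$. Each of them is the limit of $\lambda^{-s'}G^{s'}P_np\in G^{s'}X_n$. Thus $\|(I-\Pi_n(s'))F_{>l}\|\to0$ as $n\to\infty$. Now \eqref{goal} follows from
\[ \|(I-\Pi_n(s'))D\|\le\|F_{\le l}D\|+\|(I-\Pi_n(s'))F_{>l}\|\,\|D\| \]
by letting first $n\to\infty$ and then $l\to-\infty$.
\end{proof}

\subsection{Convergence for all equivalent norms}
In this subsection $A$ is only assumed to be bounded. For $w\in Y$ we consider the equivalent Hilbert norm
\[ \|y\|_w^2:=\|y\|^2+(y,w)^2 . \]
For $t>0$, let $\Gamma_t$ be the spectral projector of $G$ for $[t,\infty)$.

\begin{theorem}\label{thnat}
For every bounded $A\neq0$ and every discretization, the following are equivalent.
\begin{itemize}
\item[(i)] Natterer's condition \eqref{nat} holds.
\item[(ii)] The method is globally convergent for every equivalent inner product on $Y$.
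\item[(iii)] The set of $w\in Y$ for which the method with the norm $\|\cdot\|_w$ is globally convergent is not meager.
\item[(iv)] There are $C\ge1$ and numbers $\theta_n>0$ such that, for all $n$,
\begin{align}
&\forall x\in X\ \exists u\in X_n:\quad \|u\|\le C\|x\|,\quad \Gamma_{C\theta_n}(x-u)=0,\label{sp1}\\
&\forall v\in Z_n:\quad \|v\|\le C\|\Gamma_{\theta_n/C}\,v\|.\label{sp2}
\end{align}
\item[(v)] Condition \eqref{nat} holds with $|A|^s$ in place of $A$ for one, or equivalently for every, $s>0$.
\end{itemize}
If these conditions hold, then $S=(0,\infty)$.
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii). An equivalent norm on $Y$ changes $\|\Ad\|$ and $\|A(x-u)\|$ by bounded factors. So \eqref{nat} is preserved, and Lemma~\ref{lemnat} applies.

(ii)$\Rightarrow$(iii) is Baire's theorem.

(iii)$\Rightarrow$(i). Let $Q_n$ be the orthogonal projector onto $AX_n$, so that $AT_n=Q_nA$. Let $T_n^w$ be the solution operator for $\|\cdot\|_w$. For $x\in X$ and $u\in Z_n$, write $A(x-u)=r-\zeta$ with $r=(I-Q_n)Ax$ and $\zeta=A(u-T_nx)\in AX_n$. Then
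\[ \|A(x-u)\|_w^2=\|r\|^2+\|\zeta\|^2+\bigl((r,w)-(\zeta,w)\bigr)^2 . \]
This is minimal for $\zeta=(r,w)(1+\|Q_nw\|^2)^{-1}Q_nw$. Consequently,
\begin{equation}\label{rankone}
T_n^w=T_n+\frac{\Ad w\otimes A^*(I-Q_n)w}{1+\|Q_nw\|^2} .
\end{equation}
The sets $\{w:\sup_n\|T_n^w\|\le k\}$, $k=1,2,\dots$, are therefore closed. By (iii), one of them contains a closed ball with center $w_0$ and radius $\rho>0$. On this ball, the maps
\[ p_n(w):=(1+\|Q_nw\|^2)T_n^w=T_n+q_n(w) \]
are bounded uniformly in $n$, where
\[ q_n(w):=\|Q_nw\|^2T_n+\Ad w\otimes A^*(I-Q_n)w \]
is homogeneous and quadratic in $w$. The identity
\[ 2q_n(w)=p_n(w_0+w)+p_n(w_0-w)-2p_n(w_0), \]
used for $\|w\|=\rho$, shows that $\|q_n(w)\|\le C_1\|w\|^2$ for all $w$ and $n$. Hence $T_n=p_n(w_0)-q_n(w_0)$ is uniformly bounded, and so
\[ \|\Ad w\|\,\|A^*(I-Q_n)w\|\le C_2\|w\|^2 . \]
Take $w=w_1+w_2$ with $w_1\in AX_n$, $w_2\perp AX_n$, and $\|w_1\|,\|w_2\|\le1$. The first factor depends only on $w_1$ and the second only on $w_2$. Taking suprema gives $\|\Ad\|\,\|(I-Q_n)A\|\le2C_2$. As $(I-Q_n)A=A(I-T_n)$, we have shown \eqref{nat2}.

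(i)$\Rightarrow$(iv). Put $\theta_n=\|\Ad\|^{-2}$. By Lemma~\ref{lemnat} there is $K\ge1$ with $\|T_n\|\le K$ and $\|A(I-T_n)\|\le K\theta_n^{1/2}$. Let $C=4K^2$ and $\Gamma=\Gamma_{C\theta_n}$. Then
\[ \|\Gamma(I-T_n)\|\le(C\theta_n)^{-1/2}\|A(I-T_n)\|\le\tfrac12, \]
so $\Gamma T_n$ is invertible on $R(\Gamma)$ with an inverse of norm at most $2$. Given $x$, solve $\Gamma T_nx'=\Gamma x$ in $R(\Gamma)$. Then $u=T_nx'$ satisfies \eqref{sp1}. For $v\in Z_n$ and $\Gamma'=\Gamma_{\theta_n/C}$ we have
\[ v=T_nv=T_n\Gamma'v+\Ad A(I-\Gamma')v . \]
The last term has norm at most $\theta_n^{-1/2}(\theta_n/C)^{1/2}\|v\|\le\|v\|/2$. Hence $\|v\|\le2K\|\Gamma'v\|$, which gives \eqref{sp2}.

(iv)$\Rightarrow$(v) for every $s$. By \eqref{sp2}, $\|(|A|^sP_n)^\dagger\|\le C(C/\theta_n)^{s/2}$. For $u$ as in \eqref{sp1},
\[ \|x-u\|\le(1+C)\|x\|,\qquad \|\,|A|^s(x-u)\|\le(C\theta_n)^{s/2}(1+C)\|x\| . \]
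Together these give \eqref{nat} for $|A|^s$.

(v) for one $s$ $\Rightarrow$ (i). Apply the last two implications to the operator $|A|^s$ and the exponent $1/s$. This gives \eqref{nat} for $|A|$, which is the same as \eqref{nat} for $A$.

Finally, $S=(0,\infty)$ follows from (v) and Lemma~\ref{lemnat}.
\end{proof}

\begin{remark}
Condition (iv) says that $X_n$ resolves the spectrum above a threshold, and that every element of $Z_n$ has a fixed portion of its norm above a comparable threshold. If this fails, then by (iii) there are arbitrarily small $w$ for which the norm $\|\cdot\|_w$ leads to divergence for some $\xd$.

Example~\ref{exse} is an instance of this mechanism. There $A=(I+\beta\otimes e_1)\diag(\alpha)$ with an invertible first factor, so Seidman's method is the method for $\diag(\alpha)$ with an equivalent norm on $Y$. For $\diag(\alpha)$ we have $T_n(s)=P_n$ for all $s$, but the second supremum in \eqref{nat2} is infinite. In particular, $S=(0,\infty)$ does not imply \eqref{nat}.
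\end{remark}

\section{Counterexamples with prescribed exponents}\label{sec:four}
We now prove the ``if'' parts of Theorem~\ref{thmain}. Let $A$ be compact with infinite-dimensional range, and fix an orthonormal basis $\mathcal E$ of $X$ consisting of eigenvectors of $G$. We build the discretization from finite chains of planes that lie far apart in the spectrum. On such a chain, the normal equations are close to a recursion $\xi_i=h_i(s)\xi_{i-1}+f_i$ whose multipliers $h_i(s)$ we can design.

\subsection{Cells and chains}
A \emph{cell} consists of a plane $U=\spa\{p,q\}$ and two vectors $a,b\in U$. Here $p,q\in\mathcal E$ have eigenvalues $\mu>0$ and $\mu e^t$ with $t>0$, and we require
\[ 1\le\|b\|\le2,\qquad\|a\|\le3,\qquad\|a-b\|\ge\tfrac12 . \]
To a cell we attach
\[ \phi(s):=\frac{G^sb}{(G^sb,b)},\qquad h(s):=(a,\phi(s)) . \]
Note that $(b,\phi(s))=1$, so $\|\phi(s)\|\ge1/2$. We use three types of cells; the required bounds on $a$ and $b$ are immediate for each.

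\emph{Types $+$ and $-$, with a parameter $c>0$.} Let $r_t(s)=(1+e^{-ts})^{-1}\in(\frac12,1)$ and
\[ b=p+q,\qquad a=b\pm\bigl((1-r_t(c))\,q-r_t(c)\,p\bigr) . \]
Then $\phi(s)=(1-r_t(s))p+r_t(s)q$, and hence
\begin{equation}\label{typepm}
\|\phi(s)\|\le1,\qquad h(s)=1\pm\bigl(r_t(s)-r_t(c)\bigr) .
\end{equation}

\emph{Type $*$, with a parameter $\tau\ge0$.} Let $b=p+e^{-t\tau}q$ and $a=b-q$. Then
\[ \phi(s)=\frac{p+e^{t(s-\tau)}q}{1+e^{t(s-2\tau)}},\qquad
1-h(s)=(q,\phi(s))=\frac1{e^{t(\tau-s)}+e^{-t\tau}} . \]
Consequently,
\begin{align}
&\|\phi(s)\|\le\sqrt2\quad\text{and}\quad0\le h(s)\le1&&\text{for }s\le\tau,\label{star1}\\
&\|\phi(s)\|\ge\tfrac12e^{t\min\{s-\tau,\tau\}}&&\text{for }s>\tau,\label{star2}
\end{align}
and for fixed $\tau>0$ and $t\to\infty$,
\begin{equation}\label{star3}
h(s)\to1\quad\text{for }s<\tau,\qquad h(\tau)\to0 .
\end{equation}

A \emph{chain of separation $k\geq1$} is a finite sequence of cells $(U_i,a_i,b_i)$, $i=1,\dots,L$, such that both eigenvalues of $U_{i+1}$ are at most $2^{-k}$ times the smaller eigenvalue $\mu_i$ of $U_i$. For $1\le j\le l\le L$ put
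\[ V_{j,l}:=\spa\{b_j-a_{j+1},\ \dots,\ b_{l-1}-a_l,\ b_l\} . \]
This space has dimension $l-j+1$. Let $T_{j,l}(s)$ be the projection onto $V_{j,l}$ along $(G^sV_{j,l})^\bot$.

\begin{lemma}\label{lemchain}
Consider a chain of separation $k$. Fix $s>0$, write $\phi_i=\phi_i(s)$ and $h_i=h_i(s)$, and put $\epsilon=3\cdot2^{-ks}$.
\begin{itemize}
\item[(a)] Suppose that $|h_i|\le2$ for all $i$, that every product of six consecutive $h_i$ has modulus at most $\theta\in[0,1)$, and that $\epsilon\le(1-\theta)/630$. Then, for all $j\le l$,
\[ \|T_{j,l}(s)\|\le\frac{630}{1-\theta}\Bigl(\max_i\|\phi_i\|+\epsilon\Bigr) . \]
\item[(b)] If $\epsilon\le1/4$ and $\delta=\max_i|h_i-1|$, then
\[ \|T_{1,L}(s)\|\ge\frac{\sqrt{L-1}}{8\bigl(1+\sqrt L\,(\delta+5\epsilon)\bigr)} . \]
\item[(c)] $\|\phi_L\|\le\|T_{L,L}(s)\|\le2\|\phi_L\|$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (c) follows from $T_{L,L}(s)=b_L\otimes\phi_L$. The hypotheses of (a) pass to subchains, so it suffices to study $T=T_{1,L}(s)$. Put $a_{L+1}=0$ and
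\[ v_i=b_i-a_{i+1},\qquad
\psi_i=\frac{G^sv_i}{(G^sb_i,b_i)}=\phi_i-\frac{G^sa_{i+1}}{(G^sb_i,b_i)} . \]
Let $\mathcal V,\Phi,\Psi:\R^L\to X$ map the $i$th unit vector to $v_i$, $\phi_i$, and $\psi_i$, respectively. The planes $U_i$ are mutually orthogonal and invariant under $G$. Moreover, $\|G^sa_{i+1}\|\le\epsilon\mu_i^s$ and $(G^sb_i,b_i)\ge\mu_i^s$. Therefore
\[ \|\mathcal V\|\le5,\qquad\|\Psi-\Phi\|\le\epsilon,\qquad
\tfrac12\|\xi\|\le\|\Phi\xi\|\le\max_i\|\phi_i\|\,\|\xi\| . \]
Furthermore, $\Phi^*\mathcal V=I-B$, where $(B\xi)_1=0$ and $(B\xi)_i=h_i\xi_{i-1}$ for $i\geq2$. Thus
\begin{equation}\label{bidiag}
T=\mathcal V(\Psi^*\mathcal V)^{-1}\Psi^*,\qquad\|\Psi^*\mathcal V-(I-B)\|\le5\epsilon .
\end{equation}

(a) We have $\|B\|\le2$ and $\|B^6\|\le\theta$. The Neumann series gives
\[ \|(I-B)^{-1}\|\le\frac{1+2+\dots+2^5}{1-\theta}=\frac{63}{1-\theta} . \]
By the assumption on $\epsilon$, the norm of $(\Psi^*\mathcal V)^{-1}$ is at most twice this bound, and \eqref{bidiag} yields the claim.

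(b) Let $\mathbf 1=(1,\dots,1)$ and $u=\mathcal V\mathbf 1=b_1+\sum_{i\ge2}(b_i-a_i)$. Then $\|u\|\ge\frac12\sqrt{L-1}$. Since $(I-B)\mathbf 1=(1,1-h_2,\dots,1-h_L)$, we get from \eqref{bidiag}
\[ \|\Psi^*u\|\le1+\sqrt L\,(\delta+5\epsilon) . \]
Let $\Pi$ be the orthogonal projector onto $R(\Psi)=G^sV_{1,L}$. From $\|\Psi\xi\|\ge\frac14\|\xi\|$ it follows that $\|\Pi u\|\le4\|\Psi^*u\|$. As $T\Pi u=Tu=u$, the claim follows.
\end{proof}

\subsection{Assembling the discretization}
Each chain gives the nested spaces
\begin{equation}\label{flag}
\begin{split}
V_{L,L}\subset V_{L-1,L}\subset\dots\subset V_{1,L}&\subset V_{1,L-1}\oplus U_L\subset\dots\\
&\subset V_{1,1}\oplus U_2\oplus\dots\oplus U_L\subset U_1\oplus\dots\oplus U_L
\end{split}
\end{equation}
of dimensions $1,2,\dots,2L$. The inclusions hold because $V_{1,l}\subset V_{1,l-1}\oplus U_l$.

Suppose that for each $k=1,2,\dots$ we have a chain of separation $k$, and that different chains use different elements of $\mathcal E$. Enumerate the elements of $\mathcal E$ that belong to no chain. Run through the spaces \eqref{flag} of the first chain, add the first of the remaining basis vectors (if there is one), add successively the spaces \eqref{flag} of the second chain, and continue in this way. The result is a discretization with $\dim X_n=n$.

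Every $X_n$ is either spanned by elements of $\mathcal E$, in which case $\|T_n(s)\|\le1$, or has the form $W\oplus V_{j,l}$. In the second case $V_{j,l}$ belongs to some chain, and $W$ is spanned by elements of $\mathcal E$ outside $U_j,\dots,U_l$. Then $T_n(s)$ is the orthogonal direct sum of $T_{j,l}(s)$ and the orthogonal projector onto $W\cap N(A)^\bot$. Let $K_k(s)$ be the largest of the norms $\|T_{j,L}(s)\|$ and $\|T_{1,l}(s)\|$ for the $k$th chain. Each $K_k(s)$ is finite, and so
\begin{equation}\label{crit}
s\in S\quad\Longleftrightarrow\quad\limsup_{k\to\infty}K_k(s)<\infty .
\end{equation}

The eigenvalues of $G$ tend to $0$. Hence there are planes $U$ with arbitrarily small eigenvalues and arbitrarily large $t$. If $A$ is not lacunary, then by the Bolzano--Weierstrass theorem there is also a number $t_\infty\in(0,\infty)$ for which there are planes with arbitrarily small eigenvalues and $t$ arbitrarily close to $t_\infty$. Choosing the planes one after another, each far below all previous ones, we can therefore realize any sequence of chains in which
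\begin{itemize}
\item the cells of type $*$ in the $k$th chain have $t\ge k$, and
\item the cells of types $\pm$ in the $k$th chain have $|t-t_\infty|\le1/k$.
\end{itemize}
Cells of types $\pm$ are used only if $A$ is not lacunary.

\begin{proof}[Proof of the ``if'' parts of Theorem~\ref{thmain}]
In each case we fix $s$, let $k\to\infty$, and use \eqref{crit}. Note that $\epsilon\to0$ in Lemma~\ref{lemchain}. In particular, the lower bound in part (b) tends to infinity whenever $L\to\infty$ and $\delta\to0$. Cases 1--4 apply to every $A$ and cover the elementary sets.

\emph{Case 1: $M=(0,\infty)$.} Let $X_n$ be spanned by the first $n$ elements of $\mathcal E$.

\emph{Case 2: $M=(0,s^*]$.} The $k$th chain is a single cell of type $*$ with $\tau=s^*$. By Lemma~\ref{lemchain}(c), \eqref{star1}, and \eqref{star2}, $K_k(s)$ is bounded exactly for $s\le s^*$.

\emph{Case 3: $M=(0,s^*)$, including $M=\emptyset$ for $s^*=0$.} Take again single cells of type $*$, now with $\tau=|s^*-t^{-1/2}|$. If $s<s^*$, then $s\le\tau$ for large $k$, and \eqref{star1} applies. If $s\ge s^*$ and $s>0$, then $\min\{s-\tau,\tau\}\ge t^{-1/2}$ for large $k$, and \eqref{star2} gives $K_k(s)\to\infty$.

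\emph{Case 4: $M=\{s^*\}$.} The $k$th chain consists of $k$ cells of type $*$ with $\tau=s^*$. For $s<s^*$, the multipliers tend to $1$ uniformly in $i$ by \eqref{star3}, so $K_k(s)\to\infty$ by Lemma~\ref{lemchain}(b). For $s=s^*$ they tend to $0$ uniformly in $i$, so $K_k(s)$ is bounded by Lemma~\ref{lemchain}(a) and \eqref{star1}. For $s>s^*$, Lemma~\ref{lemchain}(c) and \eqref{star2} give $K_k(s)\to\infty$.

\medskip
Now let $A$ be non-lacunary and let $M\ne(0,\infty)$ be admissible. Put $O=M$ if $M$ is open, and $O=M\setminus\{s^*\}$ if $M$ has a largest element $s^*$. The set $(0,\infty)\setminus O$ is nonempty. Choose a sequence $(c_k)$ in it such that each of its points is the limit of a subsequence, and put
\[ d_k(s):=r_{t_\infty}(s)-r_{t_\infty}(c_k)\in(-\tfrac12,\tfrac12) . \]
The function $r_{t_\infty}$ is continuous and strictly increasing, and $O$ is open. Hence
\begin{equation}\label{dk}
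s\in O\ \Rightarrow\ \inf_k|d_k(s)|>0,\qquad\quad s\notin O\ \Rightarrow\ \liminf_k|d_k(s)|=0 .
\end{equation}
All cells of types $\pm$ in the $k$th chain receive the parameter $c=c_k$. We have $|\partial_tr_t(c)|\le ce^{-tc}\le1/t$ for all $c>0$. So, by \eqref{typepm}, their multipliers satisfy
\begin{equation}\label{hpm}
h_i(s)=1\pm d_k(s)+o(1)\qquad\text{as }k\to\infty,\text{ uniformly in }i .
\end{equation}

\emph{Case 5: $M$ is open.} The $k$th chain consists of $k$ repetitions of the pattern $+,-$. By \eqref{hpm}, each product of six consecutive multipliers equals $(1-d_k(s)^2)^3+o(1)$. If $s\in O$, these products stay below some $\theta<1$ for large $k$ by \eqref{dk}, and Lemma~\ref{lemchain}(a) shows that $K_k(s)$ is bounded. If $s\notin O$, then $\delta\to0$ along a subsequence, and Lemma~\ref{lemchain}(b) shows that $K_k(s)$ is unbounded. Thus $S=O=M$.

\emph{Case 6: $M$ has a largest element $s^*$.} The $k$th chain consists of $k$ repetitions of the pattern $+,-,*$, where $\tau=s^*$.

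For $s<s^*$, the cells of type $*$ have bounded $\phi_i$ and multipliers $1+o(1)$, by \eqref{star1} and \eqref{star3}. Each product of six consecutive multipliers then equals $(1-d_k(s)^2)^2+o(1)$. As in Case~5, $s\in S$ if and only if $s\in O$.

For $s=s^*$, each such product contains a factor that tends to $0$, while all multipliers have modulus at most $2$ and all $\phi_i$ are bounded. So $s^*\in S$ by Lemma~\ref{lemchain}(a).

For $s>s^*$, the last cell of each chain is of type $*$, so $s\notin S$ by Lemma~\ref{lemchain}(c) and \eqref{star2}. Thus $S=O\cup\{s^*\}=M$.
\end{proof}

\section{Conclusion}\label{sec:five}
Global convergence of the projected least-squares method depends on the residual norm as well as on the equation and the discretization. If Natterer's condition holds, the method converges for all equivalent inner products on $Y$ and for all norms of the Hilbert scale. If it fails, a generic rank-one change of the inner product gives divergence for some exact solution (Theorem~\ref{thnat}).

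Within the Hilbert scale, the only general law is that every convergent exponent other than the largest has a neighborhood of convergent exponents. For non-lacunary compact operators with infinite-dimensional range there is no further restriction, and for lacunary ones only the elementary sets occur (Theorem~\ref{thmain}). In neither case does convergence for $A$ imply convergence for any less ill-posed power of $|A|$.

Proposition~\ref{propopen} and Theorem~\ref{thnat} hold for all bounded operators, whereas the full classification uses compactness. We have not determined which admissible sets occur for a given noncompact operator, nor have we treated methods that also discretize the data space.

\begin{thebibliography}{99}
\bibitem{AKS} A.~Aspri, Y.~Korolev, and O.~Scherzer, \emph{Data driven regularization by projection}, Inverse Problems, 36 (2020), 125009.

\bibitem{BoSi} A.~B\"ottcher and B.~Silbermann, \emph{Introduction to Large Truncated Toeplitz Matrices}, Springer, New York, 1999.

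\bibitem{Du} N.~Du, \emph{Finite-dimensional approximation settings for infinite-dimensional Moore--Penrose inverses}, SIAM J. Numer. Anal., 46 (2008), pp.~1454--1482.

\bibitem{DuDu} S.~Du and N.~Du, \emph{On the two mutually independent factors that determine the convergence of least-squares projection method}, arXiv:1406.0578, 2014.

\bibitem{HaSc} M.~Hanke and O.~Scherzer, \emph{Addendum on data driven regularization by projection}, arXiv:2508.07709, 2025.

\bibitem{Ki} S.~Kindermann, \emph{Projection methods for ill-posed problems revisited}, arXiv:1507.03364, 2015.

\bibitem{Nas} M.~Z. Nashed, \emph{Perturbations and approximations for generalized inverses and linear operator equations}, in Generalized Inverses and Applications, Academic Press, New York, 1976, pp.~325--396.

\bibitem{Nat} F.~Natterer, \emph{Regularisierung schlecht gestellter Probleme durch Projektionsverfahren}, Numer. Math., 28 (1977), pp.~329--341.

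\bibitem{Se} T.~I. Seidman, \emph{Nonconvergence results for the application of least-squares estimation to ill-posed problems}, J. Optim. Theory Appl., 30 (1980), pp.~535--547.

\bibitem{Sh} I.~Ya. Shneiberg, \emph{Spectral properties of linear operators in interpolation families of Banach spaces}, Mat. Issled., 9 (1974), pp.~214--229.

\bibitem{SpTe} R.~D. Spies and K.~G. Temperini, \emph{Arbitrary divergence speed of the least-squares method in infinite-dimensional inverse ill-posed problems}, Inverse Problems, 22 (2006), pp.~611--626.

\bibitem{VaHa} G.~Vainikko and U.~H\"amarik, \emph{Projection methods and self-regularization in ill-posed problems}, Soviet Math. (Iz. VUZ), 29 (1985), no.~10, pp.~1--20.

\bibitem{VaYe} S.~A. Vavasis and Y.~Ye, \emph{A primal-dual interior point method whose running time depends only on the constraint matrix}, Math. Programming, 74 (1996), pp.~79--120.
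\end{thebibliography}

\end{document}
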